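# When Is Convex Self-Dictionary Separable Nonnegative Matrix Factorization Sparse? An Exact Support Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex self-dictionary formulations of separable nonnegative matrix factorization (NMF) optimize over an $N\times N$ matrix. The linear-memory Frank-Wolfe (FW) method of Nguyen, Fu, and Wu relies on this matrix having only $K$ nonzero rows, one per anchor. Existing noise analyses, however, only show that the other rows are small. This work asks whether they are zero. For the standard $\ell_{\infty,1}$ regularizer the answer is negative: on rank-two data with arbitrarily small noise, every minimizer can have $N^2/12$ nonzeros. Smoothing the regularizer makes the minimizer *sparser*, and we give a tight bound on this effect, but it only survives noise of order $N^{-1/2}$. The $\ell_{2,1}$ regularizer behaves much better. If no latent factor is negligible and no two have nearly proportional abundances, it selects only near-anchors, at a noise level independent of $N$. Under small Gaussian noise its minimizer has *exactly* $K$ nonzero rows with high probability, however often the anchors are repeated. A row-wise FW algorithm finds this minimizer while storing at most $2K$ rows.

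**Index Terms.** Separable NMF, self-dictionary, support recovery, Frank-Wolfe algorithm.

## I. Introduction

NMF approximates $X\in\mathbb R^{M\times N}$ by a product $WH$ of nonnegative factors with inner dimension $K$. It is tractable under *separability*, i.e., when the columns of $W$ occur among the data as so-called anchors [2]. The anchors can be found greedily, e.g., by the successive projection algorithm (SPA) [3]. They can also be found all at once, by seeking a row-sparse $C$ with $X\approx XC$. This is the *self-dictionary multiple measurement vectors* (SD-MMV) approach [4]–[9].

Convex SD-MMV replaces the number of nonzero rows by a mixed norm. The $\ell_{\infty,1}$ norm was advocated over $\ell_{2,1}$ in [4], since it counts rows exactly on noiseless data, and the robustness theory has concentrated on it [7]–[9]. Convex models are also commonly regarded as unable to choose among noisy copies of an anchor [4], [9]. Such copies are therefore clustered before or after the optimization.

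Storing $C$ is the main computational obstacle. Nguyen, Fu, and Wu [1] smoothed the $\ell_{\infty,1}$ norm and gave conditions under which FW updates only the anchor rows, at a memory cost of $O(KN)$. But a convergent algorithm cannot remain sparser than its limit. This leads to a question about the formulation itself: *how many nonzeros does its minimizer have?*

**Contributions.** We answer this question for three regularizers.

- **Quadratic Density for $\ell_{\infty,1}$.** For a broad class of factors, almost every small noise destroys exact row support, whatever the regularization weight. In the worst case every minimizer has $\Theta(N^2)$ nonzeros. The latter persists under light smoothing.
- **Sparsity Through Smoothing.** With more smoothing, the minimizer lives on the anchor rows, the anchor *columns*, and a bounded number of other rows. The bound on that number is attained up to a constant, and the admissible noise level is of the optimal order.
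- **Exactly $K$ Rows for $\ell_{2,1}$.** We prove exact support recovery under bounded noise and, with repeated anchors, under Gaussian noise. To our knowledge, these are the first guarantees that a convex SD-MMV minimizer has exactly $K$ nonzero rows on noisy data. No thresholding or clustering is involved, and the program does not use $K$.

**Notation.** We write $c_\ell$ for the $\ell$th column of $C$ and $C_n$ for its $n$th row, viewed as a vector. The number of nonzero entries is $\operatorname{nnz}(C)$. The Euclidean norm is $\|\cdot\|$, the entrywise positive part is $(\cdot)_+$, and $e_n$ is a unit vector. For $z,z'\in\mathbb R^N$ and a matrix $B$ with $N$ columns, we use the normalized quantities
$$\langle z,z'\rangle=z^\top z'/N,\qquad \|z\|_N=\|z\|/\sqrt N,\qquad \|B\|_N=\|B\|_{\rm F}/\sqrt N.$$

## II. Problem Statement

### A. Separable NMF

Throughout, $K\ge2$, $\operatorname{rank}(W)=K$, and
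$$X=WH+V,\qquad H\ge0,\quad \mathbf 1^\top H=\mathbf 1^\top,\quad \|v_n\|\le\delta\ \ \forall n. \tag{1}$$

**Assumption 1 (Separability).** After reordering the data, $h_k=e_k$ for $k\in\mathcal K=\{1,\dots,K\}$.

**Definition 1.** Let
$$\sigma=\min_{\mathbf 1^\top z=0,\ \|z\|=1}\|Wz\|\ \ge\sigma_{\min}(W),\qquad \rho=1-\max_{k\in\mathcal K,\ \ell\notin\mathcal K}h_{k\ell}.$$

In the notation of [1], $\rho=1-d(H)$. It vanishes when an anchor is repeated.

### B. Convex SD-MMV

For $\lambda>0$, consider
$$\underset{C\ge0,\ \mathbf 1^\top C=\mathbf 1^\top}{\text{minimize}}\quad F(C)=\tfrac12\|X-XC\|_{\rm F}^2+\lambda\sum_{n=1}^N\varphi(C_n), \tag{2}$$
where $\varphi$ is one of
$$\varphi_0(z)=\max_\ell z_\ell,\qquad \varphi_\mu(z)=\mu\log\Big(\frac1N\sum_\ell e^{z_\ell/\mu}\Big),\qquad \varphi_{\rm E}(z)=\sqrt N\|z\|.$$
These give the $\ell_{\infty,1}$ model, its smoothed version from [1] (with $\mu>0$), and the $\ell_{2,1}$ model. Translating all data by one vector does not change (2). Our examples can be made nonnegative, with $W$ of full rank, in this way.

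### C. The Support Question

Without noise and under the constraint $X=XC$, exact support results are available [4], [5]. With noise, the results in [1], [7]–[9] separate large rows from small ones. Repeated anchors are handled by post-processing in [8], [10], and a recent convex model exploits many near-pure columns [12]. Exactly $K$ rows under noise are guaranteed in [11], but for the nonconvex row-counting problem. The closest convex result is for a different program: after a rank-$K$ reduction, and without repeated anchors, the minimum-volume enclosing ellipsoid touches the data exactly at the anchors [13].

Standard support theory for mixed norms [14], [15] does not settle the question. It requires the unused atoms to have regression coefficients on the used ones of $\ell_1$ norm strictly below one. In the noiseless model (1), this norm equals one for every atom.

Nor do the two guarantees for the smoothed model in [1] combine to an answer. The anchor bound in [1, Theorem 3] is informative only if $\lambda<\sigma_{\max}^2(W)/K$. The memory guarantee in [1, Theorem 4] requires $\lambda\ge\frac52N\sigma_{\max}^2(W)$.

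## III. The $\ell_{\infty,1}$ Model and Its Smoothing

### A. Preliminaries on Optimality

Let $R=X-XC$. Given $\nu\in\mathbb R^N$, define the affine functions $a_\ell(x)=r_\ell^\top x-\nu_\ell$, and put $a(x)=(a_\ell(x))_{\ell=1}^N$.

**Lemma 1.** *A feasible $C$ solves (2) if and only if there exist $\nu$ and $Y$, with $Y_n\in\partial\varphi(C_n)$, such that for all $n,\ell$,*
$$a_\ell(x_n)\le\lambda y_{n\ell},\quad\text{with equality if }c_{n\ell}>0. \tag{3}$$
*All minimizers have the same $R$, and a pair $(\nu,Y)$ that certifies one minimizer certifies all of them.*

*Proof.* These are the KKT conditions. If they hold at $C$, then for any feasible $C'$,
$$\begin{aligned}F(C')-F(C)={}&\tfrac12\|X(C'-C)\|_{\rm F}^2+\sum_{n,\ell}\big(\lambda y_{n\ell}-a_\ell(x_n)\big)c'_{n\ell}\\&+\lambda\sum_n\big[\varphi(C'_n)-\varphi(C_n)-Y_n^\top(C'_n-C_n)\big].\end{aligned}$$
Every term is nonnegative, so all vanish when $C'$ is optimal. ∎

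For $\varphi_\mu$, the row $Y_n$ is the probability vector proportional to $(e^{c_{n\ell}/\mu})_\ell$. For $\varphi_0$, it is a probability vector supported on the largest entries of $C_n$. By (3), every probability vector $c'$ satisfies
$$r_\ell^\top X(c'-c_\ell)\le\lambda y_\ell^\top(c'-c_\ell). \tag{4}$$

### B. Warm-up: Generic Noise Destroys Exact Support

Let $b(x)\in\mathbb R^K$ be the barycentric coordinates of the projection of $x$ onto the affine hull of a simplex. Let $L$ be the Gram matrix of their gradients, so that $L\mathbf 1=0$. The simplex is *acute* if all off-diagonal entries of $L$ are negative. For example, the columns of $W$ form an acute simplex if they are orthogonal, or if $K=2$.

**Proposition 1.** *Let $\varphi=\varphi_0$ and $N>K$. Suppose that $W$ is acute and that $h_\ell>0$ entrywise for all $\ell\notin\mathcal K$. For almost every sufficiently small $V$ and for every $\lambda>0$, no minimizer of (2) has row support $\mathcal K$.*

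*Proof.* Take $b$ and $L$ for the noisy anchors. For small $V$, this simplex is acute and $b(x_\ell)>0$ for $\ell\notin\mathcal K$. Suppose that a minimizer has row support $\mathcal K$, and discard its zero rows. Fix $\ell$ and let $\alpha=(a_\ell(x_k))_{k\in\mathcal K}$. Since $a_\ell=\alpha^\top b$ on the affine hull, we have $b(x_\ell)-c_\ell=L\alpha$.

By (3), $\alpha_j\le0$ if $c_{j\ell}=0$, and $\alpha_j\ge0$ otherwise. If $c_\ell$ has a zero entry, we can thus choose one, $j$, at which $\alpha$ is minimal. Then $0\le b_j(x_\ell)=(L\alpha)_j\le0$, and acuteness forces $\alpha$ to be a nonpositive constant. Hence $c_\ell=b(x_\ell)$, so $\ell$ is an anchor, $c_\ell=e_\ell$, and $y_{\ell\ell}=0$. The same argument shows that every other column is positive or a different unit vector. Row $\ell$ therefore peaks only in column $\ell$, which gives $y_{\ell\ell}=1$, a contradiction.

So the $K$ rows are entrywise positive. By (3), the affine function $\sum_\ell a_\ell$ then equals $\lambda$ at every anchor, and hence at every $Xc_n$. It is at most $\lambda$ at every $x_n$. Summing the differences over $n$ gives $\|\sum_\ell r_\ell\|^2\le0$. The data mean thus lies in the affine hull of the noisy anchors. As $K-1<M$ and $N>K$, this confines $V$ to a null set. ∎

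### C. Quadratic Density

A few extra rows would be harmless. The next theorem shows that a constant fraction of the whole matrix can fill in. For odd $p\ge9$, let $u_j=(\cos\frac{2\pi j}{p},\sin\frac{2\pi j}{p})$, and take the $N=2p+2$ points
$$x_1=(1,0,0),\qquad x_2=(-1,0,0),\qquad (\pm\tfrac12,\ \delta u_j),\quad j=1,\dots,p. \tag{5}$$
They follow (1) with $K=2$, $\sigma=\sqrt2$, and $\rho=1/4$.

**Theorem 1 (Dense Minimizers).** *Let $X$ be given by (5), let $\varphi=\varphi_\mu$, and suppose that*
$$0<\lambda\le2^{-11},\qquad 0<\delta^2\le\frac{\lambda}{32N},\qquad 0\le\mu\le\frac{\lambda}{16N\log(\lambda/\delta^2)}.$$
*Then every minimizer of (2) satisfies $\operatorname{nnz}(C)\ge N^2/12$.*

The proof is in Appendix B. The extra entries are small, so the two largest rows still reveal the anchors. The difficulty is memory. Feasible matrices with fewer than $N^2/12$ nonzeros form a compact set containing no minimizer. Hence *any* algorithm that stores feasible iterates explicitly and drives $F$ to its minimum eventually holds $\Theta(N^2)$ numbers. This includes the FW algorithm of [1].

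### D. The Effect of Smoothing

Smoothing a norm usually destroys exact zeros. Here it creates them. Define
$$s=\frac{4\lambda}{\sigma^2\rho^2},\qquad \eta=e^{-\rho/(2\mu)},\qquad \zeta=2\eta+\frac{5\delta^2}{\lambda},$$
with $\eta=0$ when $\mu=0$.

**Theorem 2 (Smoothed Case, Sparsity and Identifiability).** *Let $\varphi=\varphi_\mu$ with $\mu>0$. Suppose that $\lambda\le\sigma^2\rho^3/64$ and $\zeta\le1/(6N)$. Then every minimizer satisfies $\|C_k\|_\infty\ge1-s$ for $k\in\mathcal K$ and $\|C_n\|_\infty\le s\le1/16$ for $n\notin\mathcal K$. Moreover, at most*
$$D=\frac{Ks}{\mu\log\frac1{2K\zeta}}$$
*non-anchor rows have a nonzero entry outside the anchor columns. In particular, $\operatorname{nnz}(C)\le(2K+D)N$.*

The proof is in Appendix A. For example, take $\mu=\rho/(2\log(24N))$, $\lambda\le\sigma^2\rho^2\min\{\mu,\rho/64\}$, and $\delta^2\le\lambda/(60N)$. Then the minimizer identifies $\mathcal K$ and has at most $6KN$ nonzeros. The theorem concerns the minimizer, not the intermediate FW iterates.

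At the largest $\mu$ allowed in Theorem 1, Theorem 2 also applies and gives $D=\Theta(N)$. Its bound is therefore attained up to a constant, including the logarithm. The restriction $\delta^2=O(\lambda/N)$ is also necessary.

**Fact 1.** *Take the anchors $(\pm1,0)$ and $p$ copies of each of $(0,\pm\delta)$. If $\delta^2>\lambda/p$, then for every $\mu>0$, every minimizer has at least $2p^2$ nonzeros.*

*Proof.* By averaging, some minimizer respects both reflections and is constant on the blocks determined by the two groups of copies. For a copy $\ell$, (4) with $c'=e_\ell$ gives $\|r_\ell\|^2\le\lambda y_{\ell\ell}\le\lambda/p<\delta^2$. So column $\ell$ puts more weight on its own group than on the other. Within-group entries thus exceed between-group entries, both in $C$ and in $Y$. All minimizers share $Y$, so their within-group entries are positive. ∎

## IV. Exact Row Sparsity via the $\ell_{2,1}$ Norm

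In this section $\varphi=\varphi_{\rm E}$. With $\psi(x)=\|a(x)_+\|_N/\lambda$, condition (3) becomes
$$\psi(x_n)\le1\ \ \forall n,\qquad a(x_n)_+=\lambda\,C_n/\|C_n\|_N\ \ \text{if }C_n\ne0. \tag{6}$$
The Euclidean ball is strictly convex. If the vectors $a(x_k)_+$ point in different directions, $\psi$ therefore drops below one at mixtures of the anchors, and the corresponding rows vanish. The ellipsoid in [13] plays a similar role.

### A. Support Recovery Under Bounded Noise

**Definition 2.** Let
$$m=\min_k\|H_k\|_N,\qquad \vartheta=\min_{j\ne k}\left\|\frac{H_j}{\|H_j\|_N}-\frac{H_k}{\|H_k\|_N}\right\|_N.$$

Both quantities are positive under separability. They need not decay with $N$. For independent uniform Dirichlet columns, $m^2\to2/(K(K+1))$ and $\vartheta\to1$, although $\rho\to0$.

**Theorem 3 (Bounded Noise, Exact Support).** *Suppose that*
$$\frac{\sigma\delta}{\sqrt K}\le\lambda\le\frac{\sigma^2m\vartheta^2}{256K}. \tag{7}$$
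*Let $\epsilon=128\sqrt K\,\delta/(\sigma\vartheta^2)$ and $I_k=\{n: h_{kn}\ge1-\epsilon\}$. These sets are disjoint. Every minimizer of (2) vanishes outside the rows in $\bigcup_kI_k$ and has a nonzero row in each $I_k$. If $\rho>\epsilon$, its row support is exactly $\mathcal K$.*

The proof is in Appendix C. On the data (5) we have $m\ge1/2$ and $\vartheta>1/2$. For all $\delta\le\lambda\le2^{-11}$ and all $N$, the $\ell_{2,1}$ minimizer thus has exactly two nonzero rows.

Some dependence on $H$ is unavoidable, for any convex regularizer that is invariant under row permutations. Take the anchors $(\pm1,0)$ and $N-2$ copies of $(0,\delta)$. The matrix $\mathbf{11}^\top/N$ is the average of the row permutations of any feasible matrix, so it minimizes the regularizer. Its fitting term is at most $1+\delta^2$, while that of an anchor-supported matrix is at least $(N-2)\delta^2/2$. Exact support therefore fails once $(N-4)\delta^2>2$.

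### B. Repeated Anchors and Memory Efficiency

With repeated anchors, each $I_k$ may contain a constant fraction of the data. Theorem 3 then leaves room for a dense minimizer. We show that under random noise a single row survives in each $I_k$.

To compute it, we use the fully corrective variant of FW [16], with single-row matrices as atoms. Its linear subproblem amounts to maximizing $\psi$. The SPA warm start follows [1], and a related expansion scheme for a linear programming model appears in [17].

> **Algorithm 1 (Row-wise FW).**
> 1. Let $S$ be the $K$ indices selected by SPA.
> 2. Solve (2) with the rows outside $S$ fixed at zero, obtaining $C$ and $\nu$.
> 3. Find an index $n$ that maximizes $\psi(x_n)$.
> 4. If $\psi(x_n)\le1$, return $C$. Otherwise add $n$ to $S$ and go to Step 2.

Each vector $a(x_n)=X^\top x_n-C^\top X^\top x_n-\nu$ can be discarded once $\psi(x_n)$ is known. Step 3 thus needs only $O(N)$ extra memory.

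**Theorem 4 (Gaussian Noise, Exactly $K$ Rows).** *Let the columns of $V$ be independent $\mathcal N(0,\omega^2I_M)$, and let $0<\lambda\le\sigma^2m\vartheta^2/(256K)$. No condition on $\rho$ is imposed. There is a constant $A$, depending only on $K,\lambda,m,\vartheta$ and the extreme singular values of $W$, such that with probability at least*
$$1-\frac2N-A\,\omega\,(M+\log N)\sqrt{\log N}$$
*the following hold.*

1. *Problem (2) has a unique minimizer. It has exactly $K$ nonzero rows $n_1,\dots,n_K$, and $\|x_{n_k}-w_k\|\le A\omega\sqrt{M+\log N}$.*
2. *Algorithm 1 returns this minimizer after at most $K$ insertions. Its iterates have at most $2K$ nonzero rows.*

The proof is in Appendix D. Near $w_k$, the function $\psi$ ranks the data as a fixed linear function does, up to an error that is quadratic in the noise. The lead of the best point under that linear function is typically of first order. Hence only that point can be active.

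## V. Conclusion

We studied the support of the convex SD-MMV minimizer. The $\ell_{\infty,1}$ norm can give quadratically many nonzeros under arbitrarily small noise. Smoothing prevents this only up to noise of order $\sqrt{\lambda/N}$. When $m$ and $\vartheta$ are bounded below, the $\ell_{2,1}$ norm gives exactly $K$ rows, even with repeated anchors, at a Gaussian noise level that depends on $N$ only through logarithms.

These results concern exactness of the relaxation. They do not claim better noise tolerance for estimating $W$ than methods with post-processing [2], [8]. The constants have not been optimized, and we have not run numerical experiments.

## Appendix A. Proof of Theorem 2

The following lemma is also used for Theorem 1.

**Lemma 2.** *Let $\varphi=\varphi_\mu$ with $\mu\ge0$, and let $4\delta^2\le\lambda\le\sigma^2\rho^3/64$. At a minimizer:*

- *(a) $\|r_\ell\|^2\le\lambda$ for all $\ell$, and $c_{kk}\ge1-s$ for $k\in\mathcal K$;*
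- *(b) $y_{k\ell}\le\eta$ for $k\in\mathcal K$ and $\ell\ne k$;*
- *(c) $a_\ell(x_n)\le\lambda\zeta$ for all $n$ and all $\ell\notin\mathcal K$.*

*Proof.* (a) Taking $c'=e_\ell$ in (4) gives $\|r_\ell\|^2\le\lambda(1-c_{\ell\ell})$. For an anchor $k$, write $r_k=(1-c_{kk})(x_k-Xc')$, where $c'$ is a probability vector with $c'_k=0$. Since $(Hc')_k\le1-\rho$,
$$\|x_k-Xc'\|\ge\sigma\rho-2\delta\ge\sigma\rho/2.$$
Hence $1-c_{kk}\le s\le\rho/16$.

(b) For $\ell\ne k$,
$$c_{k\ell}\le(Hc_\ell)_k\le h_{k\ell}+\frac{\|r_\ell\|+2\delta}{\sigma}\le1-\rho+\frac{2\sqrt\lambda}{\sigma}\le1-\frac{3\rho}4.$$
Thus $c_{kk}-c_{k\ell}\ge\rho/2$, which gives $y_{k\ell}\le\eta$.

(c) Write $x_n=\sum_kh_{kn}x_k+\xi_n$, where $\|\xi_n\|\le2\delta$. In (4), let $c'$ be $h_\ell$ padded with zeros. By (b), $\|r_\ell\|^2-2\delta\|r_\ell\|\le\lambda\eta$, so $\|r_\ell\|\le2\delta+\sqrt{\lambda\eta}$. By (3) and (b),
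$$a_\ell(x_n)\le\lambda\eta+2\delta\|r_\ell\|\le2\lambda\eta+5\delta^2.\qquad∎$$

Under the hypotheses of Theorem 2, the lemma applies. Consider a non-anchor row $n$ with a positive entry in some non-anchor column. Each such entry has $y_{n\ell}\le\zeta$, by (3) and Lemma 2(c). Zero entries have smaller $y_{n\ell}$, so $y_{n\ell}\le\zeta$ for all $\ell\notin\mathcal K$.

Since $N\zeta\le1/2$, some anchor column $k$ has $y_{nk}\ge1/(2K)$. Therefore
$$c_{nk}\ge c_{n\ell}+\mu\log\frac1{2K\zeta}\qquad\forall\ell\notin\mathcal K. \tag{8}$$
By Lemma 2(a), each anchor column puts total weight at most $s$ on the non-anchor rows. So at most $D$ rows satisfy (8). Moreover, every non-anchor row attains its maximum in an anchor column, and this maximum is at most $s$. ∎

## Appendix B. Proof of Theorem 1

Lemma 2 applies with $s=32\lambda$ and $\eta\le(\delta^2/\lambda)^2$. In particular, $\lambda\eta\le\delta^2/4$ and $N\eta\le1/2$.

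The data are invariant under the symmetries of the $p$-gon and under a sign change of the first coordinate. By averaging, choose an invariant minimizer $C$. Then $\sum_\ell r_\ell=0$, and all non-anchor rows have the same maximum $t$. Put $T=2pt$.

*Step 1: The non-anchor rows are small.* The matrix with anchor rows $H$ has objective value at most $p\delta^2+2\lambda$. Also, $\varphi_\mu(z)\ge\max_\ell z_\ell-\mu\log N$ gives $F(C)\ge\lambda(2-2s+T-N\mu\log N)$. Hence
$$T\le2s+p\delta^2/\lambda+N\mu\log N\le1/16.$$

*Step 2: The certificate.* Let $\ell$ be a non-anchor column with direction $u_j$. By symmetry, the last two coordinates of $r_\ell$ equal $\gamma\delta u_j$, where $\gamma\ge1-T$ does not depend on $\ell$. We have $c_{1\ell}+c_{2\ell}\ge1-T$, while the first coordinate gives
$$|c_{1\ell}-c_{2\ell}|\le\tfrac12+\sqrt\lambda+\tfrac T2<1-T.$$
Both weights are thus positive, so $a_\ell(x_1),a_\ell(x_2)\in[0,\lambda\eta]$. For a non-anchor $n$ with direction $u_i$, it follows that
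$$0\le a_\ell(x_n)-\gamma\delta^2u_i^\top u_j\le\lambda\eta. \tag{9}$$
Choosing $j$ with $u_i^\top u_j\le-1/2$ shows that each non-anchor row has an entry with $a_\ell(x_n)<0$. That entry of $C$ is zero.

*Step 3: The non-anchor rows are not zero.* Suppose that $c_{21}=c_{12}>0$. Then row 1 is entrywise positive, so $\sum_\ell a_\ell(x_1)=\lambda$. The function $\sum_\ell a_\ell$ is constant, because $\sum_\ell r_\ell=0$. Summing (3) over $\ell$ now forces $a_\ell(x_n)=\lambda y_{n\ell}\ge0$ for all $n,\ell$. This contradicts Step 2, so $c_{21}=0$.

On the other hand, (3) and Lemma 2(b) give
$$4(1-c_{11})\ge r_1^\top(x_1-x_2)\ge\lambda(y_{11}-y_{21})\ge\lambda(1-N\eta)\ge\lambda/2.$$
Column 1 therefore puts weight at least $\lambda/8$ on the non-anchor rows, and $t\ge\lambda/(8N)$.

*Step 4: The case $\mu>0$.* The smallest entry of a non-anchor row $\lambda Y_n$ is at most
$$\lambda e^{-t/\mu}\le\lambda(\delta^2/\lambda)^2\le\delta^2/4.$$
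If $u_i^\top u_j\ge1/2$, then (3) and (9) give $\lambda y_{n\ell}\ge15\delta^2/32$, which is larger. All minimizers share $Y$, so this entry is positive in all of them. At least $(p-2)/3$ directions $j$ qualify for each $i$. This gives at least $4p(p-2)/3$ nonzeros.

*Step 5: The case $\mu=0$.* Now $a_\ell(x_n)=\gamma\delta^2u_i^\top u_j$, which is nonzero because $p$ is odd. By Lemma 1, in any minimizer the $(n,\ell)$ entry equals its row maximum if $u_i^\top u_j>0$, and is zero otherwise. Let $\tau_i$ be the sum of the two row maxima with direction $u_i$. Since all minimizers share $R$,
$$\sum_{i:\ u_i^\top u_j>0}\tau_iu_i=(1-\gamma)u_j\qquad\forall j. \tag{10}$$
Applied to the invariant minimizer, where $t>0$, this shows that $\gamma<1$.

So for any minimizer, the sums (10) for $j$ and $j+1$ differ. Their index sets differ by one entering and one leaving index. As $j$ goes around the polygon, each index enters once and leaves once. Hence at least $p/2$ of the $\tau_i$ are positive. Each nonzero non-anchor row has at least $p-1$ positive entries, giving at least $p(p-1)/2$ nonzeros.

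For $p\ge9$, both counts are at least $N^2/12$. ∎

## Appendix C. Proof of Theorem 3

We prove a version that also covers the restricted problems in Algorithm 1. If the rows outside $S$ are fixed at zero, then (6) holds for $n\in S$.

**Lemma 3.** *Assume (7). Suppose that for each $k$, the columns indexed by $S$ include a point $z_k$ with $\|z_k-w_k\|\le\delta$. Let $C$ be a restricted minimizer, and put $\beta=\lambda\sqrt K/\sigma$ and $g_k=a(z_k)_+/\lambda$. Then:*

- *(a) $\|R\|_N\le4\beta$, $\|H-HC\|_N<m/2$, and $\|g_j-g_k\|_N\ge\vartheta/2$ for $j\ne k$;*
- *(b) every $n\le N$ with $\psi(x_n)\ge1$ lies in $\bigcup_kI_k$;*
- *(c) the sets $I_k$ are disjoint, and each contains a nonzero row of $C$.*

*Proof.* (a) By (7), $\delta\le\beta$. Write $x_n=\sum_kh_{kn}z_k+\xi_n$, where $\|\xi_n\|\le2\delta$. Let $B=HC$. From $R=W(H-B)+V-VC$ we get
$$\|H-B\|_N\le(\|R\|_N+2\delta)/\sigma. \tag{11}$$
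The triangle inequality gives $\sum_k\|B_k\|_N\le\sum_n\|C_n\|_N$. Therefore
$$\lambda\sum_k\|H_k\|_N-\lambda\sum_n\|C_n\|_N\le\lambda\sqrt K\|H-B\|_N\le\beta(\|R\|_N+2\delta). \tag{12}$$
The columns of $H$ and $C$ sum to one, so $\nu$ cancels in
$$\sum_k\langle a(z_k),H_k\rangle-\sum_n\langle a(x_n),C_n\rangle=\frac1N\sum_\ell r_\ell^\top(r_\ell-\xi_\ell)\ge\|R\|_N^2-2\delta\|R\|_N.$$
Here $\langle a(z_k),H_k\rangle\le\lambda\langle g_k,H_k\rangle$, and $\langle a(x_n),C_n\rangle=\lambda\|C_n\|_N$ by (6). Combining this with (12) yields
$$\lambda\sum_k\big(\|H_k\|_N-\langle g_k,H_k\rangle\big)\le3\beta\|R\|_N+2\beta^2-\|R\|_N^2\le\tfrac{17}4\beta^2. \tag{13}$$
Each term on the left is nonnegative, since $\|g_k\|_N\le1$. Thus $\|R\|_N\le4\beta$. By (11), (7), and $\vartheta^2\le2$, we obtain $\|H-B\|_N\le6\beta/\sigma<m/2$. Finally, (13) and (7) give
$$\left\|g_k-\frac{H_k}{\|H_k\|_N}\right\|_N^2\le\frac{17\beta^2}{2\lambda m}\le\frac{\vartheta^2}{16},$$
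and hence $\|g_j-g_k\|_N\ge\vartheta/2$.

(b) For a probability vector $h$,
$$\Big\|\sum_kh_kg_k\Big\|_N^2=\sum_kh_k\|g_k\|_N^2-\frac12\sum_{j,k}h_jh_k\|g_j-g_k\|_N^2\le1-\frac{\vartheta^2}8(1-\|h\|_\infty).$$
Since $a(x_n)=\sum_kh_{kn}a(z_k)+R^\top\xi_n$ and $\|R^\top\xi_n\|_N\le8\beta\delta$, it follows that
$$\psi(x_n)\le1-\frac{\vartheta^2}{16}(1-\|h_n\|_\infty)+\frac{8\sqrt K\delta}{\sigma}.$$
So $\psi(x_n)\ge1$ implies $\|h_n\|_\infty\ge1-\epsilon$.

(c) By (7), $\epsilon\le m/2<1/2$, so the sets are disjoint. Nonzero rows have $\psi(x_n)=1$, and so lie in their union. If none lies in $I_k$, then every entry of $B_k$ is at most $\epsilon$. This gives $\|H_k-B_k\|_N\ge m/2$, contradicting (a). ∎

Theorem 3 is the case $S=\{1,\dots,N\}$. If $\rho>\epsilon$, then $I_k=\{k\}$. ∎

## Appendix D. Proof of Theorem 4

Constants in $O(\cdot)$ depend only on the parameters listed in the theorem. Put $\delta_0=\omega(\sqrt M+2\sqrt{\log N})$. By Gaussian concentration, $\max_n\|v_n\|\le\delta_0$ with probability at least $1-1/N$. Steps 2 and 3 take place on this event. We may assume that $\delta_0$ is below any fixed threshold depending on those parameters, since otherwise the claim is vacuous for large $A$.

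We use [3, Theorem 3] in the following form. If $\delta_0$ is below a threshold depending only on $K$ and the extreme singular values of $W$, then for each $k$, the output $S_0$ of SPA includes a column within distance
$$\delta:=\big(1+80\,\sigma_{\max}^2(W)/\sigma_{\min}^2(W)\big)\delta_0$$
of $w_k$. With this $\delta$, Lemma 3 applies to every $S\supseteq S_0$. The sets $I_k$ are deterministic, and $\|x_n-w_k\|=O(\delta)$ for $n\in I_k$.

*Step 1: A deterministic direction for each anchor.* Fix a minimizer for the noiseless data $WH$, restricted to the rows $\mathcal K$. Denote these rows by $B^0$, the residual by $R^0$, and the certificate by $a^0$. By Lemma 3 with zero noise, $\|B^0_k\|_N\ge m/2$, and the vectors
$$g_k^0=a^0(w_k)_+/\lambda=B_k^0/\|B_k^0\|_N$$
are $\vartheta/2$-separated. Let $\theta_k=R^0g_k^0/N\in\mathbb R^M$. For $j\ne k$,
$$\theta_k^\top(w_k-w_j)=\langle g_k^0,a^0(w_k)-a^0(w_j)\rangle\ge\lambda\big(1-\langle g_k^0,g_j^0\rangle\big)\ge\lambda\vartheta^2/8.$$
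Hence $\|\theta_k\|$ is bounded below by a positive constant.

*Step 2: Stability of the certificate.* Let $C$ be a restricted minimizer for some $S\supseteq S_0$. For nonzero rows, put $q_n=C_n/\|C_n\|_N$. Let $n,n'$ be nonzero rows in the same $I_k$, and put
$$d=a(x_n)-a(x_{n'})=R^\top(x_n-x_{n'}).$$
Then $\|d\|_N=O(\delta)$. By (6), $\|q_n-q_{n'}\|_N\le\|d\|_N/\lambda$ and $\langle d,q_{n'}\rangle\le0$. Therefore
$$\lambda-\langle a(x_{n'}),q_n\rangle=\langle d,q_n\rangle\le\langle d,q_n-q_{n'}\rangle=O(\delta^2). \tag{14}$$

Choose one nonzero row in each $I_k$. Let $\hat x_k$ be its data point and $\hat g_k=a(\hat x_k)_+/\lambda$, so that $\|\hat g_k\|_N=1$. Merge the rows by setting $\hat B_k=\sum_{n\in I_k}C_n$. The columns of $\hat B$ are probability vectors. By (14),
$$\langle a(\hat x_k),\hat B_k\rangle\ge\big(\lambda-O(\delta^2)\big)\sum_{n\in I_k}\|C_n\|_N\ge\lambda\|\hat B_k\|_N-O(\delta^2).$$
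From (6) we also have
$$\begin{gathered}\langle a(\hat x_k),B_k^0\rangle\le\lambda\|B_k^0\|_N\langle\hat g_k,g_k^0\rangle,\\ \langle a^0(w_k),\hat B_k\rangle\le\lambda\|\hat B_k\|_N,\qquad \langle a^0(w_k),B_k^0\rangle=\lambda\|B_k^0\|_N.\end{gathered}$$
With $E=\hat B-B^0$, these four relations give
$$\sum_k\langle a(\hat x_k)-a^0(w_k),E_k\rangle\ge\frac{\lambda m}4\sum_k\|\hat g_k-g_k^0\|_N^2-O(\delta^2). \tag{15}$$
The columns of $E$ sum to zero, so the multipliers cancel on the left. That side equals
$$\tfrac1N\operatorname{tr}\big((R-R^0)^\top WE\big)+O(\delta)\|E\|_N.$$
Every column of $R-R^0+WE=V-(XC-W\hat B)$ has norm $O(\delta)$. The left side of (15) is therefore at most $-\sigma^2\|E\|_N^2+O(\delta)\|E\|_N$. We conclude that
$$\|E\|_N=O(\delta),\qquad\|R-R^0\|_N=O(\delta),\qquad\|\hat g_k-g_k^0\|_N=O(\delta). \tag{16}$$

*Step 3: Maximizers of $\psi$.* Let $n$ maximize $\psi(x_n)$ over $I_k$. Then $\psi(x_n)\ge1$. Put $q=a(x_n)_+/\|a(x_n)_+\|_N$. Since $\|x_n-\hat x_k\|=O(\delta)$, (16) gives $\|q-g_k^0\|_N=O(\delta)$, and hence $\|Rq/N-\theta_k\|=O(\delta)$. For every $n'\in I_k$,
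$$0\le\lambda\psi(x_n)-\lambda\psi(x_{n'})\le\langle q,a(x_n)-a(x_{n'})\rangle=\theta_k^\top(x_n-x_{n'})+O(\delta^2).$$
Give each $i\in I_k$ the *score* $\theta_k^\top x_i/(\omega\|\theta_k\|)$. We have shown that the score of $n$ is within a deterministic $\Gamma=O(\delta^2/\omega)$ of the best score in $I_k$. This holds simultaneously for all $S\supseteq S_0$, all restricted minimizers, and all their certificates.

*Step 4: The best score is isolated.* We use an elementary anti-concentration argument for Gaussian maxima (cf. [18]). The score of $i$ is a constant plus a standard normal $G_i$, and the $G_i$ are independent. Put $\Lambda=2\sqrt{\log N}$. With probability at least $1-1/N$, all $G_i\le\Lambda$.

Given the other scores, $i$ is best in $I_k$ exactly when $G_i$ exceeds some number $z$. For $x\le\Lambda$, the standard normal density at $x$ is at most $(\Lambda+1)\Pr(G_i\ge x)$. Hence
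$$\Pr\big(z\le G_i\le\min\{z+\Gamma,\Lambda\}\big)\le\Gamma(\Lambda+1)\Pr(G_i\ge z).$$
Take expectations and sum over $i\in I_k$, noting that the probabilities of being best sum to one. Then sum over $k$. Outside an event of total probability
$$\frac2N+K\Gamma(\Lambda+1)=\frac2N+O\big(\omega(M+\log N)\sqrt{\log N}\big),$$
the noise bound holds and the best index $n_k$ of each $I_k$ leads by more than $\Gamma$. By Step 3, $n_k$ is then the only maximizer of $\psi$ on $I_k$.

*Step 5: Conclusion.* For the full problem, $\psi\le1$ on the data, with equality at nonzero rows. By Lemma 3 and Step 4, every minimizer has row support $\{n_1,\dots,n_K\}$. These points are within $O(\delta)$ of the $w_k$, so they are affinely independent. Since $XC$ is unique by Lemma 1, so is $C$.

An index inserted by Algorithm 1 maximizes $\psi$ and has $\psi>1$. It is thus not yet in $S$, and by Lemma 3(b) and Step 4 it is one of the $n_k$. There are at most $K$ insertions. At termination (6) holds for all $n$, so the output is the minimizer. ∎
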